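# The Optimal Region of Regularity for General Burer-Monteiro Tensor Optimizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank-constrained tensor problems are often solved by running gradient descent on the tensor factors. For symmetric $n\times n\times n$ tensors of rank $r=O(n^{1.25})$ and a general well-conditioned objective, Li and Li established a local regularity condition in a Frobenius ball of constant radius. We prove this condition on a much larger region, for random factors of any rank $r\le c_0n^2$, and show that the rank and the columnwise radius both have the optimal order. The radius has a phase transition in the condition number $\kappa$ of the objective. It is of order $\min\{1,\sqrt{n/r}\}$ for $\kappa<7+4\sqrt3$, and of order $\min\{(\kappa r)^{-1/4},\sqrt{n/(\kappa r)}\}$ for $\kappa>7+4\sqrt3$. The earlier ball gives only $O(r^{-1/2})$. Gradient descent with a columnwise projection converges linearly from starting points at these distances. As a complement, we construct spurious local minima at distance $O((\kappa r)^{-1/4})$ from orthonormal factors.

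## 1 Introduction

Low-rank tensors model multi-way data in latent variable learning, regression and signal recovery. Many estimators in these areas solve

$$\operatorname*{minimize}_T\ f(T)\quad\text{subject to}\quad \operatorname{rank}(T)\le r,\tag{1}$$

where $f$ is convex and the rank is the Canonical Polyadic (CP) rank. This rank is NP-hard to compute (Hillar and Lim 2013), so one usually finds a rough estimate of the factors and refines it by a local method. This work studies how rough the estimate may be and how large $r$ may be.

### 1.1 Burer-Monteiro Tensor Optimizations and the Regularity Condition

Let $f$ be differentiable on the space $\mathcal S$ of symmetric $n\times n\times n$ tensors, $n\ge2$. Rank always means symmetric rank. For matrices with $r$ columns, write $A\circ B\circ G=\sum_i a_i\otimes b_i\otimes g_i$. Suppose that $f$ has a global minimizer

$$T^\star=U^\star\circ U^\star\circ U^\star,\qquad U^\star=\widehat UD,$$

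where $\widehat U\in\mathbb R^{n\times r}$ has unit columns $\hat u_i$ and $D=\operatorname{diag}(d_i)$ with $d_i>0$. The factored form of (1) minimizes $F(U)=f(U\circ U\circ U)$.

A *regularity condition* (Candès, Li, and Soltanolkotabi 2015) is an inequality

$$\langle\nabla F(U),U-U^\star\rangle\ge\tfrac\eta2\|\nabla F(U)\|_F^2+\nu\|U-U^\star\|_F^2,\qquad \eta,\nu>0.$$

Wherever it holds, a gradient step of size $\eta$ contracts the distance to $U^\star$.

### 1.2 Related Work

**Burer-Monteiro Parameterization.** The method originates in semidefinite programming (Burer and Monteiro 2003). Bhojanapalli, Kyrillidis, and Sanghavi (2016) proved local convergence for general matrix objectives.

The closest work to ours is Theorem 1 of Li and Li (2022), which treats the tensor problem above. Put $\underline c=\min d_i$, $\bar c=\max d_i$ and $\omega=\bar c/\underline c$, and let $m,M$ be the restricted convexity and smoothness constants of $f$. They obtain a regularity condition when $r=O(n^{1.25})$ and

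$$\|U-U^\star\|_F\le0.07\,\frac mM\,\frac{\underline c}{\omega^3}.\tag{2}$$

Their assumptions, with $\gamma=\operatorname{polylog}(n)$ and $\odot$ the Hadamard product, are

$$\max_{i\ne j}|\langle\hat u_i,\hat u_j\rangle|\le\frac{\gamma}{\sqrt n},\qquad\|\widehat U\|\le1+c_1\sqrt{\frac rn},\qquad\|(\widehat U^\top\widehat U)^{\odot2}-I\|\le\frac{\gamma\sqrt r}{n}.\tag{3}$$

The last assumption limits the rank further. Since $\mathbf 1^\top(\widehat U^\top\widehat U)^{\odot2}\mathbf 1=\|\widehat U\widehat U^\top\|_F^2\ge r^2/n$, it forces $r\le n+\gamma\sqrt r$. We do not use (3).

**Tensor Decomposition and Completion.** Anandkumar, Ge, and Janzamin (2014) proved local convergence of alternating rank-one updates for decomposing a given tensor of rank $o(n^{1.5})$. Local guarantees under incoherence are also known for completion (Cai, Li, Poor, and Chen 2019), alternating least squares (Hu et al. 2025), and Riemannian methods for decomposition and regression (Xu and Han 2025).

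Random tensors can be decomposed in polynomial time up to rank $n^{3/2}/\operatorname{polylog}(n)$ (Ma, Shi, and Steurer 2016; Ding et al. 2022). Jha, Mazzali, and Xu (2026) go beyond this rank in subexponential time.

The parameter $\sigma$ below is a smallest singular value of Terracini's matrix, which Vannieuwenhoven (2017) used to define a condition number for CP decomposition. We are not aware of earlier matching upper and lower bounds on the region of regularity for general objectives.

### 1.3 Main Contributions and Organization

We prove a deterministic regularity condition (Theorem 1) and verify its hypothesis for random factors up to rank $c_0n^2$ (Theorem 2). We then show that the resulting radii are optimal up to constants (Theorem 3). For unit factors and fixed $\kappa=M/m$, the comparison is as follows.

| | Rank | Error allowed in all columns at once | Frobenius distance reached |
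|---|---|---|---|
| Li and Li (2022) | $O(n^{1.25})$, subject to (3) | $r^{-1/2}$ | $1$ |
| Here, any $\kappa$ | $c_0n^2$ | $r^{-1/4}$ | $r^{1/4}$ |
| Here, $\kappa<7+4\sqrt3$ | $c_0n^2$ | $\min\{1,\sqrt{n/r}\}$ | $\sqrt{\min\{r,n\}}$ |

In the last regime, the cubic part of the tensor error can be far larger than its linear part, so it cannot be treated as a remainder. We use an exact cancellation instead.

**Organization.** Section 2 states the regularity condition and its consequences. Section 3 proves optimality, and Section 4 concludes. The results of Section 2 are proved in the appendices.

## 2 Local Convergence

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, the Frobenius norm of a tensor, and the operator norm of a matrix or linear map. The letters $c,C$ denote positive absolute constants. The operator $\operatorname{Sym}$ averages a tensor over the six permutations of its modes.

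The Khatri-Rao product $A\circledast B$ has columns $a_i\otimes b_i$. Unfolding and the identity $\|(A\circledast B)z\|=\|A\operatorname{diag}(z)B^\top\|_F$ give

$$\|A\circ B\circ G\|\le\|A\circledast B\|\,\|G\|_F,\qquad\|A\circledast B\|=\|B\circledast A\|\le\|A\|\max_i\|b_i\|.\tag{4}$$

The derivative of $U\mapsto U\circ U\circ U$ is $J_U(G)=3\operatorname{Sym}(U\circ U\circ G)$.

Fix any ordering of the columns of $U^\star$, for example the one closest to $U$, and put

$$H=U-U^\star,\qquad\widetilde H=HD^{-1},\qquad\epsilon(U)=\max_i\|h_i\|/d_i.$$

Let $T=U\circ U\circ U$, and define $E_1=J_{U^\star}(H)$, $E_2=3\operatorname{Sym}(U^\star\circ H\circ H)$ and $E_3=H\circ H\circ H$. Then

$$\begin{gathered}E:=T-T^\star=E_1+E_2+E_3,\qquad\dot E:=J_U(H)=E_1+2E_2+3E_3,\\ \langle\nabla F(U),H\rangle=\langle\nabla f(T),\dot E\rangle.\end{gathered}\tag{5}$$

**Definition 1.** The function $f$ is *$(r,m,M)$-restricted strongly convex and smooth*, with $m>0$, if all $X,Y\in\mathcal S$ of rank at most $r$ satisfy $\|\nabla f(Y)-\nabla f(X)\|\le M\|Y-X\|$ and

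$$\tfrac m2\|Y-X\|^2\le f(Y)-f(X)-\langle\nabla f(X),Y-X\rangle\le\tfrac M2\|Y-X\|^2.$$

It is *$\kappa$-conditioned* if these inequalities hold on all of $\mathcal S$ with $M/m\le\kappa$.

The restricted inequalities are the properties of $f$ used in the proof of Li and Li.

**Definition 2.** A number $\beta\in(0,1]$ is an *alignment constant* of $f$ if every $T\in\mathcal S$ of rank at most $r$ satisfies

$$\langle\nabla f(T),T-T^\star\rangle\ge\beta\,\|\nabla f(T)\|\,\|T-T^\star\|.$$

Since $\nabla f(T^\star)=0$, Definition 1 gives $\langle\nabla f(T),E\rangle\ge m\|E\|^2$ and $\|\nabla f(T)\|\le M\|E\|$. Thus $\beta=m/M$ is always valid.

For a $\kappa$-conditioned function, Theorem 2.1.12 of Nesterov (2004) gives $(m+M)\langle\nabla f(T),E\rangle\ge mM\|E\|^2+\|\nabla f(T)\|^2$. We may then take

$$\beta=\frac{2\sqrt\kappa}{1+\kappa},\qquad\text{and}\qquad\beta>\tfrac12\iff\kappa<\kappa_0:=7+4\sqrt3.\tag{6}$$

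**Assumption 1** (Objective). The function $f$ is $(r,m,M)$-restricted strongly convex and smooth, with global minimizer $T^\star$ and alignment constant $\beta$.

**Assumption 2** (Nondegenerate factors). $\sigma:=\min_{\|G\|_F=1}\|J_{\widehat U}(G)\|>0$.

**Assumption 3** (Warm start). One of the following holds.

(a) $\max\{\|\widehat U\circledast\widetilde H\|,\|\widetilde H\circledast\widetilde H\|\}\le\sigma\beta/14$. In this case put $\theta=\frac12$.

(b) $\beta>\frac12$ and $\epsilon(U)\le\rho_b:=\dfrac{\sigma(\beta-1/2)}{10\,\omega^{3/2}\|\widehat U\|}$. In this case put $\theta=\beta-\frac12$.

Taking $G$ with a single nonzero column $g_1\perp\hat u_1$ shows that $\sigma\le\sqrt3$. By (4) and $\|\widetilde H\|\le\sqrt r\,\epsilon(U)$, either of the following implies (a):

$$\|H\|\le\frac{\sigma\beta\underline c}{14},\qquad\text{or}\qquad\epsilon(U)\le\rho_a:=\min\Big\{\frac{\sigma\beta}{14\|\widehat U\|},\ \Big(\frac{\sigma\beta}{14}\Big)^{1/2}r^{-1/4}\Big\}.\tag{7}$$

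The first condition in (7) involves only the spectral norm of $H$.

### 2.1 Main Results

**Theorem 1** (Regularity condition). *Under Assumptions 1–3,*

$$\langle\nabla F(U),U-U^\star\rangle\ge\frac\eta2\|\nabla F(U)\|_F^2+\frac\theta4\,m\sigma^2\underline c^4\,\|U-U^\star\|_F^2$$

*for every $0\le\eta\le\theta\bar\eta(U)$. Here*

$$\bar\eta(U)=\frac1{18w\|[\nabla f(T)]_{(1)}\|+18Mw^2\|U\|^2},\qquad w=\max_i\|u_i\|,$$

*and $[\cdot]_{(1)}$ is the $n\times n^2$ unfolding.*

For a starting point $U^0$, put

$$\Lambda=\|\widehat U\|+\|U^0-U^\star\|_F/\bar c,\qquad\eta_0=\frac{\theta}{288M\bar c^4\Lambda^2}.$$

**Corollary 1** (Vanilla gradient descent). *Let Assumptions 1 and 2 hold, let $\|U^0-U^\star\|_F\le\sigma\beta\underline c/14$, and put $\theta=\frac12$. For $0<\eta\le\eta_0$, the iterates $U^{t+1}=U^t-\eta\nabla F(U^t)$ satisfy*

$$\|U^t-U^\star\|_F^2\le\big(1-\tfrac12\theta\eta m\sigma^2\underline c^4\big)^t\,\|U^0-U^\star\|_F^2.\tag{8}$$

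**Corollary 2** (Columnwise warm start). *Let Assumptions 1 and 2 hold. Let $(\rho,\theta)$ be $(\rho_a,\frac12)$, or $(\rho_b,\beta-\frac12)$ if $\beta>\frac12$. Suppose $\|u_i^0-u_i^\star\|\le R_i\le\rho d_i/2$ for all $i$. Let $\mathcal P$ project column $i$ onto the ball of radius $R_i$ about $u_i^0$. For $0<\eta\le\eta_0$, the iterates $U^{t+1}=\mathcal P(U^t-\eta\nabla F(U^t))$ satisfy (8).*

Anandkumar, Ge, and Janzamin (2014) use a similar projection.

**Theorem 2** (Random factors). *There are absolute constants $c_0\in(0,1]$, $c>0$ and $n_0$ with the following property. If $n\ge n_0$, $r\le c_0n^2$, and the $\hat u_i$ are independent and uniform on the sphere, then with probability at least $1-e^{-cn}$,*

$$\sigma\ge1\qquad\text{and}\qquad\|\widehat U\|\le2\big(1+\sqrt{r/n}\big).$$

This event concerns only the factors. On it, Theorem 1 holds simultaneously for all weights and all admissible objectives.

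The order $n^2$ cannot be improved. If $r>(n+1)(n+2)/6$, then $nr>\dim\mathcal S$, so $J_{U^\star}(H)=0$ for some $H\ne0$. By (5), $\langle\nabla F(U^\star+tH),tH\rangle=O(t^4)$ as $t\to0$, which rules out a regularity condition on any neighborhood.

**Comparison with Li and Li.** Expanding the norm gives

$$\|J_{\widehat U}(G)\|^2=3\sum_{i,j}\langle\hat u_i,\hat u_j\rangle^2\langle g_i,g_j\rangle+6\sum_{i,j}\langle\hat u_i,\hat u_j\rangle\langle\hat u_j,g_i\rangle\langle\hat u_i,g_j\rangle.\tag{9}$$

As in their proof, drop the nonnegative diagonal of the second sum and apply Cauchy-Schwarz to the rest. Under (3) and $r=O(n^{1.25})$, this yields

$$\sigma^2\ge3\big(1-\gamma\sqrt r/n\big)-6\gamma\|\widehat U\|^2/\sqrt n=3-o(1).$$

Hence (2) implies the first condition in (7) for large $n$. Theorem 1 therefore contains their theorem, up to a factor of at most four in the stepsize.

The larger region matters because initialization guarantees are typically columnwise. For unit factors, Ding et al. (2022) achieve columnwise error $\widetilde O(\sqrt r/n)$. This accuracy guarantees (2) only for $r\le n/\operatorname{polylog}(n)$. It suffices for Corollary 2 up to rank $n^{4/3}/\operatorname{polylog}(n)$ for any fixed $\kappa$, and up to $n^{3/2}/\operatorname{polylog}(n)$ for fixed $\kappa<\kappa_0$.

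## 3 Optimality of the Region

We now show that the radii in Theorem 1 and the threshold $\kappa_0$ belong to the problem itself. In this section all $d_i=1$.

Let $\rho^\star(\kappa)$ be the infimum of $\epsilon(U)$ over those $U\ne U^\star$ at which some $\kappa$-conditioned $f$ with minimizer $T^\star$ has $\langle\nabla F(U),U-U^\star\rangle\le0$. On a larger columnwise ball, no regularity condition holds for all such $f$, whatever its constants.

### 3.1 Main Results

**Theorem 3** (Optimal radius). *Fix $\kappa\ge1$, let $\beta$ be as in (6), and let $n,r\to\infty$ with $r\le c_0n^2$. For independent uniform factors, the following hold with probability tending to one, with absolute constants $c,C$.*

1. *If $\kappa<\kappa_0$, then*
$$c\,(\beta-\tfrac12)\min\{1,\sqrt{n/r}\}\le\rho^\star(\kappa)\le C\min\{1,\sqrt{n/r}\}.$$
*The upper bound is witnessed by the least squares objective.*

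2. *If $\kappa>\kappa_0$, then*
$$c\min\{(\kappa r)^{-1/4},\sqrt{n/(\kappa r)}\}\le\rho^\star(\kappa)\le C\min\{(\kappa r)^{-1/4},\sqrt{n/(\kappa r)}\}.$$

For large $\kappa$, local optimization itself can fail at the scale $(\kappa r)^{-1/4}$.

**Theorem 4** (Spurious local minima). *Let $U^\star$ have orthonormal columns, with $1600\le r<n$, and let $\kappa\ge6400$. There is a $\kappa$-conditioned quadratic $f$ with minimizer $T^\star$ for which $F$ has a strict, non-global local minimum $U$ with $\epsilon(U)=\sqrt8\,(\kappa r)^{-1/4}$.*

### 3.2 Proof of Theorem 3

The lower bounds follow from Theorems 1 and 2. In part 1 we have $\rho^\star\ge\rho_b$. In part 2, since $\beta\ge\kappa^{-1/2}$,

$$\rho^\star\ge\rho_a\ge c\min\{\kappa^{-1/2},\sqrt{n/(\kappa r)},(\kappa r)^{-1/4}\},$$

and the first entry is redundant once $r\ge\kappa$.

For the upper bounds, we make the angle between $E$ and $\dot E$ large.

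**Lemma 1.** *Suppose $E,\dot E\ne0$ and their angle $\psi$ satisfies $\cos\psi\le\frac{\kappa-1}{\kappa+1}$. Then $\langle\nabla F(U),H\rangle\le0$ for some $\kappa$-conditioned quadratic $f$ with minimizer $T^\star$.*

*Proof.* Let $R$ be the reflection of $\mathcal S$ that exchanges $E/\|E\|$ and $\dot E/\|\dot E\|$. The self-adjoint map $A=(\kappa+1)I-(\kappa-1)R$ has eigenvalues $2$ and $2\kappa$. For $f(T)=\frac12\langle T-T^\star,A(T-T^\star)\rangle$, identity (5) gives

$$\langle\nabla F(U),H\rangle=\|E\|\|\dot E\|\big((\kappa+1)\cos\psi-(\kappa-1)\big)\le0.\qquad\square$$

For $\kappa>1$ and acute $\psi$, the hypothesis reads $\tan\psi\ge2\sqrt\kappa/(\kappa-1)$.

Fix a unit vector $v$ and put $k=\lfloor r/9\rfloor$. Let $\mu=\mathbb E|\langle\hat u_1,v\rangle|$. The second moment of this inner product is $1/n$ and its fourth moment is at most $3/n^2$. Hölder's inequality gives $(3n)^{-1/2}\le\mu\le n^{-1/2}$.

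We select $3k$ indices in one of two ways. The *plain* selection takes the first $3k$. The *tilted* selection takes the first $3k$ with $\langle\hat u_i,v\rangle>0$, which exist with probability tending to one.

Divide the selected indices into triples. Given deterministic $\xi>0$ and $\phi$, assign to each triple the values $a_i=\xi\cos(\phi+2\pi l/3)$, $l=0,1,2$. Put $a_i=0$ elsewhere, and set $h_i=a_iv$. Then $\epsilon(U)\le\xi$ and

$$\sum_ia_i=0,\qquad\|a\|^2=\tfrac32k\xi^2,\qquad\sum_ia_i^3=\tfrac34k\xi^3\cos3\phi.$$

Define $t=\xi^2\sqrt{k/8}\,\cos3\phi$. Put $s=0$ for the plain selection and $s=3\mu\xi\sqrt{k/2}$ for the tilted one.

**Lemma 2.** *With probability tending to one, there is a unit tensor $e\perp v^{\otimes3}$ such that*

$$\Big\|\frac{E}{\sqrt3\|a\|}-e-(s+t)v^{\otimes3}\Big\|\le7\xi+o(1),\qquad\Big\|\frac{\dot E}{\sqrt3\|a\|}-e-(2s+3t)v^{\otimes3}\Big\|\le7\xi+o(1).$$

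*Proof.* Condition on the selected indices. The selected factors are independent and uniform on the sphere or on a hemisphere. The matrices $P_i=\hat u_i\hat u_i^\top-I/n$ have the same centered law in both cases.

Since $\sum a_i=0$, we have $E_1=3\operatorname{Sym}(S\otimes v)$ with $S=\sum a_iP_i$. Hence

$$\|E_1\|^2=3\|S\|_F^2+6\|Sv\|^2,\qquad\langle E_1,v^{\otimes3}\rangle=3v^\top Sv.$$

Here $\|P_i\|_F^2=1-1/n$. The variables $\langle P_i,P_j\rangle=\langle\hat u_i,\hat u_j\rangle^2-1/n$, $i<j$, are centered and uncorrelated, with variance at most $3/n^2$. By Chebyshev's inequality, $\|S\|_F/\|a\|\to1$ in probability. Also $\mathbb E\|Sv\|^2\le\|a\|^2/n$. Thus $E_1/(\sqrt3\|a\|)$ is within $o(1)$ of a unit tensor $e\perp v^{\otimes3}$.

Next let $z_i=\hat u_i-\mathbb E\hat u_i$, where the conditional mean is $0$ or $\mu v$. Then

$$E_2=\sqrt3\|a\|\,s\,v^{\otimes3}+3\operatorname{Sym}\Big(v\otimes v\otimes\sum_ia_i^2z_i\Big).$$

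We have $\|z_i\|\le1+\mu$ and $\mathbb Ez_iz_i^\top\preceq I/n$. The variables $\langle z_i,z_j\rangle$, $i<j$, are centered and uncorrelated, with variance at most $1/n$. So, with probability tending to one, $\|\sum a_i^2z_i\|^2\le4\sum a_i^4\le4\xi^2\|a\|^2$. The second term of $E_2$ then has norm at most $6\xi\|a\|$.

Finally, $E_3=\sqrt3\|a\|\,t\,v^{\otimes3}$ exactly. Substitute these expressions in (5) and use $12/\sqrt3<7$. $\square$

It remains to choose the planar vectors $(1,s+t)$ and $(1,2s+3t)$.

**Case I: the bound $C\min\{1,\sqrt{n/r}\}$.** Replacing one column of $U^\star$ by zero gives $\dot E=0$, so $\rho^\star\le1$. We may therefore assume that $r/n$ exceeds a large absolute constant.

Use the tilted selection with $\xi=\sqrt{8/k}/\mu$. Then $s=6$ and $\xi\le C\sqrt{n/r}\le1/100$. Since $k\le n^2/9$,

$$\xi^2\sqrt{k/8}\ge n\sqrt{8/k}\ge\sqrt{72},$$

so we can choose $\phi$ to make $t=-5$. The planar vectors are $(1,1)$ and $(1,-3)$, with inner product $-2$. Errors of norm $0.07+o(1)$ cannot change this sign. Thus $\langle E,\dot E\rangle<0$, which is the claim for $f(T)=\frac12\|T-T^\star\|^2$.

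**Case II: the bound $C(\kappa r)^{-1/4}$ for $\kappa>\kappa_0$.** Use the plain selection with $\phi=0$ and $t=\sqrt{\kappa_0/(3\kappa)}$. Then $\xi\le C(\kappa r)^{-1/4}=o(1)$ and $3t^2<1$. The angle between $(1,t)$ and $(1,3t)$ has tangent $2t/(1+3t^2)>t$. Since $2\sqrt{\kappa_0}/(\kappa_0-1)=1/\sqrt3$,

$$\frac{2\sqrt\kappa}{\kappa-1}=\frac{2}{\sqrt\kappa\,(1-1/\kappa)}<\frac2{\sqrt\kappa\,(1-1/\kappa_0)}=t.$$

The strict inequality survives the $o(1)$ errors of Lemma 2, and Lemma 1 applies.

**Case III: the bound $C\sqrt{n/(\kappa r)}$ for $\kappa>\kappa_0$.** If $\kappa r\le100n^2$, this follows from Case II. Otherwise $\kappa>100$. Use the tilted selection with $\cos3\phi=0$ and $s=3/\sqrt\kappa$. Then $\xi\le C\sqrt{n/(\kappa r)}=o(1)$. The angle between $(1,s)$ and $(1,2s)$ has tangent

$$\frac s{1+2s^2}>\frac{2.5}{\sqrt\kappa}>\frac{2\sqrt\kappa}{\kappa-1},$$

and Lemma 1 applies again. This proves Theorem 3. $\square$

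With probability tending to one, distinct true factors are at distance $\sqrt2+o(1)$. The given ordering of $U^\star$ is then the closest one to $U$ in every example above. So the examples also apply when the regularity condition is stated with the optimal permutation.

### 3.3 Proof of Theorem 4

After a rotation, $u_i^\star=e_i$. Put $u_i=e_i+\xi e_n$, where $\xi=\sqrt8(\kappa r)^{-1/4}\le1/20$. Let $\tau=\xi^2\sqrt r=8/\sqrt\kappa\le1/10$. Define $Z\in\mathcal S$ by

$$\langle Z,z^{\otimes3}\rangle=p(z):=-z_n^3+3\xi^2z_n\sum_{j\le r}z_j^2-2\xi^3\sum_{j\le r}z_j^3.$$

Direct calculation gives $p(u_i)=0$, $\nabla p(u_i)=0$ and $\|\nabla^2p(u_i)\|\le6\xi+6\xi^2\le7\xi$. In particular, $Z$ is orthogonal to the range of $J_U$. Moreover,

$$\langle Z,E\rangle=2r\xi^3,\qquad\|Z\|^2=1+3r\xi^4+4r\xi^6\le2,\qquad\|E\|^2=r\xi^2(3+3\xi^2+\tau^2)\le4r\xi^2.$$

Put $\lambda(X)=\langle Z,X\rangle/\langle Z,E\rangle$, so that $|\lambda(X)|\,\|E\|\le\sqrt2\|X\|/\tau$. Define

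$$f(T^\star+X)=\tfrac12\|X-\lambda(X)E\|^2+\tfrac1{40}\lambda(X)^2\|E\|^2.$$

The triangle and Cauchy-Schwarz inequalities give

$$\frac{\|X\|^2}{21}\le2f(T^\star+X)\le\Big(\big(1+\tfrac{\sqrt2}\tau\big)^2+\tfrac1{10\tau^2}\Big)\|X\|^2\le\frac{3\|X\|^2}{\tau^2}.$$

The condition number of $f$ is therefore at most $63/\tau^2<\kappa$.

Since $\lambda(E)=1$, we have $\nabla f(T)=bZ$ with $0<b=\|E\|^2/(20\langle Z,E\rangle)\le1/(10\xi)$. Hence $\nabla F(U)=0$, while $F(U)>0=F(U^\star)$.

By (9), $\|J_{U^\star}(G)\|\ge\sqrt3\|G\|_F$. By (4), $\|J_U-J_{U^\star}\|\le3(2\xi+\tau)\le0.6$. Thus $\|J_U(G)\|\ge\|G\|_F$. As $\lambda(J_U(G))=0$,

$$\nabla^2F(U)[G,G]=\|J_U(G)\|^2+b\sum_ig_i^\top\nabla^2p(u_i)g_i\ge0.3\|G\|_F^2.$$

So $U$ is a strict local minimum. $\square$

## 4 Conclusion

We proved a regularity condition for general factored tensor objectives up to the optimal order of the rank. For random factors, we determined the order of its columnwise radius for every fixed $\kappa\ne7+4\sqrt3$.

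Three questions are not settled here. We do not have matching bounds at the threshold itself. We do not know whether the projection in Corollary 2 can be omitted. Finally, the obstruction at radius $\sqrt{n/r}$ concerns the regularity condition, and it leaves open whether local methods converge from farther away by another mechanism.

## A Proof of Theorem 1

We use two lemmas, proved in Appendix C. Put $N=\|HD^2\|_F$, so that $N\ge\underline c^2\|H\|_F$.

**Lemma 3.** *For every $U$,*

$$\|E_1\|\ge\sigma N,\qquad\|E_2\|\le3\|\widehat U\circledast\widetilde H\|N,\qquad\|E_3\|\le\|\widetilde H\circledast\widetilde H\|N,$$

$$|\langle E_1,E_3\rangle|\le3\omega^3\epsilon(U)^2\|\widehat U\|^2N^2.$$

**Lemma 4.** *Under Assumption 1, for $0\le\eta\le\bar\eta(U)$,*

$$\langle\nabla f(T),E\rangle\ge\tfrac\eta2\|\nabla F(U)\|_F^2+\tfrac m2\|E\|^2.$$

*Proof of Theorem 1.* Assume $H\ne0$. It suffices to show that

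$$\|E\|^2\ge\tfrac12\sigma^2N^2\qquad\text{and}\qquad\langle\nabla f(T),\dot E\rangle\ge\theta\,\langle\nabla f(T),E\rangle.\tag{10}$$

The theorem then follows from (5) and Lemma 4, applied with stepsize $\eta/\theta$.

*Case (a).* Lemma 3 gives $\|E\|\ge\frac{10}{14}\sigma N$, which implies the first inequality in (10). It also gives

$$\|\dot E-E\|=\|E_2+2E_3\|\le\tfrac5{14}\sigma\beta N\le\tfrac\beta2\|E\|.$$

By Definition 2, $|\langle\nabla f(T),\dot E-E\rangle|\le\frac12\langle\nabla f(T),E\rangle$. This proves the second inequality.

*Case (b).* Put $\ell=\|E_1\|$ and $\delta=\omega^{3/2}\epsilon(U)\|\widehat U\|/\sigma$, so that $\delta\le\theta/10\le1/20$. Lemma 3 and (4) give $\|E_2\|\le3\delta\ell$ and $|\langle E_1,E_3\rangle|\le3\delta^2\ell^2$. Therefore

$$\|E\|\ge\langle E,E_1\rangle/\ell\ge(1-3\delta-3\delta^2)\ell\ge0.84\,\ell,$$

which gives the first inequality in (10).

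For the second, use the identity $\dot E-2E=E_3-E_1$. Since $\|E_3-E_1\|^2=\|E_3+E_1\|^2-4\langle E_1,E_3\rangle$,

$$\|\dot E-2E\|\le\|E_1+E_3\|+\sqrt{12}\,\delta\ell\le\|E\|+6.5\,\delta\ell\le(1+\theta)\|E\|.$$

This step needs no bound on $\|E_3\|$. By Definition 2 and $2\beta=1+2\theta$,

$$\langle\nabla f(T),\dot E\rangle\ge\Big(2-\frac{1+\theta}\beta\Big)\langle\nabla f(T),E\rangle=\frac\theta\beta\,\langle\nabla f(T),E\rangle.$$

As $\beta\le1$, this proves (10). $\square$

## B Proof of Corollaries 1 and 2

Write $H^t=U^t-U^\star$ and suppose inductively that $\|H^t\|_F\le\|H^0\|_F$.

In Corollary 1, Assumption 3(a) holds at $U^t$ by (7). In Corollary 2, the projection ensures $\|h_i^t\|\le2R_i$, so $\epsilon(U^t)\le\rho$ and Assumption 3 holds again. In both cases $\epsilon(U^t)\le1$.

Every matrix $V$ on the segment from $U^\star$ to $U^t$ has column norms at most $2\bar c$ and satisfies $\|V\|\le\bar c\Lambda$. By (4), $\|J_V\|\le6\bar c^2\Lambda$. Hence, at $U^t$,

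$$\|\nabla f(T)\|\le M\|E\|\le6M\bar c^3\Lambda^2,\qquad1/\bar\eta(U^t)\le(216+72)M\bar c^4\Lambda^2.$$

So $\eta\le\theta\bar\eta(U^t)$. Expanding the square and applying Theorem 1 gives

$$\|H^t-\eta\nabla F(U^t)\|_F^2\le\big(1-\tfrac12\theta\eta m\sigma^2\underline c^4\big)\|H^t\|_F^2.$$

The map $\mathcal P$ projects onto a closed convex set containing $U^\star$, so it does not increase the distance to $U^\star$. This completes the induction and proves (8). $\square$

## C Proof of Lemmas 3 and 4

*Proof of Lemma 3.* With $G=HD^2$, we have

$$E_1=J_{\widehat U}(G),\qquad E_2=3\operatorname{Sym}(\widehat U\circ\widetilde H\circ G),\qquad E_3=\widetilde H\circ\widetilde H\circ G.$$

The first three bounds follow from the definition of $\sigma$ and (4). For the last, use $|\langle h_i,h_j\rangle|\le\epsilon(U)^2d_id_j$:

$$|\langle E_1,E_3\rangle|=3\Big|\sum_{i,j}d_i^2\langle\hat u_i,h_j\rangle^2\langle h_i,h_j\rangle\Big|\le3\epsilon(U)^2\bar c^3\|\widehat U\|^2\sum_jd_j\|h_j\|^2.$$

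The final sum is at most $N^2/\underline c^3$. $\square$

*Proof of Lemma 4.* We follow the one-step descent argument of Li and Li (2022), using (4) to sharpen the dependence on $\|U\|$. Put

$$z=\|[\nabla f(T)]_{(1)}\|,\qquad G=\nabla F(U)=3[\nabla f(T)]_{(1)}(U\circledast U).$$

Let $p=18\eta wz$ and $q=18\eta Mw^2\|U\|^2$, so that $p+q\le1$. Then $\eta\|g_i\|\le3\eta zw^2\le w/6$ and $\eta\|G\|\le3\eta zw\|U\|\le\|U\|/6$.

Let $T^+$ be the tensor with factor matrix $U-\eta G$. For $V$ on the segment from $U$ to $U-\eta G$, (4) gives $\|J_V\|\le3(7/6)^2w\|U\|$. Since $(7/6)^4<2$,

$$\tfrac M2\|T^+-T\|^2\le\tfrac q2\,\eta\|G\|_F^2.$$

Also $T^+-T=-\eta J_U(G)+3\eta^2\operatorname{Sym}(U\circ G\circ G)-\eta^3G\circ G\circ G$, so

$$\langle\nabla f(T),T^+-T\rangle\le-\eta\|G\|_F^2+\eta^2z\big(3w+\tfrac w6\big)\|G\|_F^2\le\big(\tfrac p2-1\big)\eta\|G\|_F^2.$$

Restricted smoothness yields $f(T^\star)\le f(T^+)\le f(T)-\frac\eta2\|G\|_F^2$. Restricted strong convexity yields $\langle\nabla f(T),E\rangle\ge f(T)-f(T^\star)+\frac m2\|E\|^2$. Together they prove the lemma. $\square$

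## D Proof of Theorem 2

### D.1 Auxiliary lemmas

The notation $\lesssim$ hides an absolute constant. We use two standard facts. First, for a standard Gaussian matrix $G$ with $n$ rows and a fixed matrix $B$,

$$\mathbb P\big(\|GB\|>\|B\|_F+(\sqrt n+t)\|B\|\big)\le e^{-t^2/2},\qquad t\ge0\tag{11}$$

(Halko, Martinsson, and Tropp 2011, Section 10). Second, consider a function on a product of unit spheres of $\mathbb R^n$ that is 1-Lipschitz in the Frobenius norm. It deviates from its median by more than $t$ with probability at most $Ce^{-cnt^2}$, whatever the number of spheres (Ledoux 2001).

The next lemma uses the moment comparison method of Haagerup and Thorbjørnsen (1999), Buchholz (2001), and Bandeira and van Handel (2016).

**Lemma 5.** *Let $B_1,\dots,B_r$ be positive semidefinite $d\times d$ matrices, and let $g_j\sim N(0,I_n)$ be independent. Then $S=\sum_jB_j\otimes g_jg_j^\top$ satisfies*

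$$\mathbb E\|S\|\lesssim\Big\|\sum_jB_j\Big\|+(n+\log d)\max_j\|B_j\|.$$

*Proof.* Normalize so that $\max\|B_j\|=1$, and put $k=\lceil\|\sum B_j\|\rceil$. Wick's formula gives

$$\mathbb E\operatorname{tr}S^p=\sum_\pi w_\pi\operatorname{tr}\sum_{j\sim\pi}B_{j_1}\cdots B_{j_p}.$$

Here $\pi$ ranges over partitions of $\{1,\dots,p\}$, and $j\sim\pi$ means that $j$ is constant on each block. The weights $w_\pi\ge0$ depend only on $n,p,\pi$.

We claim that the inner sum has norm at most $k^{|\pi|}$. Attach an auxiliary tensor factor $\mathbb R^r$ to each block. For each position $l$, define $W_l$ as follows, acting as the identity on the factors of all other blocks.

- If $l$ is alone in its block, $W_l=\sum_jB_j\otimes I$, of norm at most $k$.
- If $l$ is first in a larger block, $W_l=\sum_jB_j\otimes e_1e_j^\top$. If it is last, $W_l=\sum_jB_j\otimes e_je_1^\top$. Both have norm $\|\sum B_j^2\|^{1/2}\le\sqrt k$.
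- Otherwise, $W_l=\sum_jB_j\otimes e_je_j^\top$, of norm $1$.

The inner sum is the compression of $W_1\cdots W_p$ to the vector $e_1$ in every auxiliary factor. This proves the claim.

When the coefficients are $k$ scalars equal to $1$, the inner sum is exactly $k^{|\pi|}$. So, for a standard Gaussian $n\times k$ matrix $G$, (11) gives

$$\mathbb E\operatorname{tr}S^p\le d\,\mathbb E\operatorname{tr}(GG^\top)^p\le dn\,\big(C(n+k+p)\big)^p.$$

Take $p=\lceil\log(dn)\rceil$ and then $p$-th roots. $\square$

**Lemma 6** (Bandeira, Boedihardjo, and van Handel 2023, Corollary 2.2 and Lemma 2.5). *Let $W$ be a centered $d\times d$ matrix with jointly Gaussian entries, $d\ge2$, and let $\operatorname{Cov}(W)$ be the covariance matrix of its entries. Then*

$$\mathbb E\|W\|\lesssim\|\mathbb EWW^\top\|^{1/2}+\|\mathbb EW^\top W\|^{1/2}+(\log d)^{3/2}\|\operatorname{Cov}(W)\|^{1/2}.$$

### D.2 Proof of the theorem

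Write $\hat u_i=x_i/\|x_i\|$, where $X=[x_1\cdots x_r]$ has independent $N(0,1/n)$ entries. The bound on $\|\widehat U\|$ follows from (11) and the concentration of the norms $\|x_i\|$.

Deleting columns cannot decrease $\sigma$. We may thus assume that $r=\lfloor c_0n^2\rfloor$, with $n$ so large that $r\ge n\log n$. Put $\alpha=r/n^2$, and let $X',Y,Y'$ be independent copies of $X$. Gaussian tail bounds give

$$\mathbb E\|X\|^2\lesssim\frac rn,\qquad\mathbb E\max_i\|x_i\|^2\lesssim1,\qquad\mathbb E\max_{i,j}\langle x_i,x_j'\rangle^2\lesssim\frac{\log n}n\le\alpha.\tag{12}$$

None of the implied constants depends on $c_0$.

**Removing the trace.** For $T\in\mathcal S$, let $(\operatorname{tr}T)_a=\sum_bT_{abb}$. The adjoint of this map is $z\mapsto\operatorname{Sym}(I\otimes z)$, and $\operatorname{tr}\operatorname{Sym}(I\otimes z)=\frac{n+2}3z$. The orthogonal projection $\Pi_1$ of $(\mathbb R^n)^{\otimes3}$ onto the range of the adjoint therefore satisfies

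$$\|\Pi_1T\|^2=\frac3{n+2}\|\operatorname{tr}\operatorname{Sym}T\|^2.\tag{13}$$

Let $\Pi=\operatorname{Sym}-\Pi_1$, the projection onto traceless symmetric tensors. Define $A_ig=\Pi(x_i\otimes x_i\otimes g)$. Since $\Pi(I\otimes g)=0$, we have $\mathbb EA_i=0$.

The tensor $\operatorname{Sym}(x_i\otimes x_i\otimes g)$ has squared norm at least $\frac13\|x_i\|^4\|g\|^2$, and its trace has norm at most $\|x_i\|^2\|g\|$. Let $\Delta$ be the block matrix with blocks $A_i^\top A_j$ for $i\ne j$ and zero diagonal blocks. Then

$$\tfrac19\|J_X(G)\|^2\ge\Big\|\sum_iA_ig_i\Big\|^2\ge\Big[\Big(\frac13-\frac3{n+2}\Big)\min_i\|x_i\|^4-\|\Delta\|\Big]\|G\|_F^2.\tag{14}$$

We show that $\mathbb E\|\Delta\|\lesssim\sqrt\alpha$.

**Decoupling.** For $\mathcal I\subset\{1,\dots,r\}$, let $\Delta_{\mathcal I}$ retain the blocks with $i\in\mathcal I$ and $j\notin\mathcal I$. Then $\Delta$ is four times the average of $\Delta_{\mathcal I}$ over all subsets. The retained blocks have the law of a submatrix of $(A_i^\top A_j')_{i,j}$, where $A_j'$ is built from $x_j'$. Hence $\mathbb E\|\Delta\|\le4\,\mathbb E\|(A_i^\top A_j')_{i,j}\|$.

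Since $A_i$ is centered and linear in $x_ix_i^\top$, Jensen's inequality lets us replace $x_ix_i^\top$ by $x_ix_i^\top-y_iy_i^\top$. By rotation invariance, this has the law of $x_iy_i^\top+y_ix_i^\top$. Treat $A_j'$ in the same way. With $K=X\circledast Y$ and $K'=X'\circledast Y'$, we obtain

$$\mathbb E\|\Delta\|\le16\,\mathbb E\big\|(K\otimes I)^\top(\operatorname{Sym}-\Pi_1)(K'\otimes I)\big\|.\tag{15}$$

**The trace term.** We have

$$3\operatorname{tr}\operatorname{Sym}(X\circ Y\circ G)=\sum_i\big(\langle x_i,y_i\rangle g_i+\langle x_i,g_i\rangle y_i+\langle y_i,g_i\rangle x_i\big).$$

The norm of this vector is at most

$$\Big[\Big(\sum_i\langle x_i,y_i\rangle^2\Big)^{1/2}+\|Y\|\max_i\|x_i\|+\|X\|\max_i\|y_i\|\Big]\|G\|_F.$$

By (12) and (13), $\mathbb E\|\Pi_1(K\otimes I)\|^2\lesssim\alpha$. By Cauchy-Schwarz, $\Pi_1$ contributes $O(\alpha)$ to (15).

**The permutation terms.** Put

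$$\Omega_j=\operatorname{diag}\big(\langle x_i,x_j'\rangle\big)_{i\le r},\qquad\Gamma_j=\Omega_jY^\top=K^\top(x_j'\otimes I),\qquad B_j=\Gamma_j\Gamma_j^\top.$$

Up to exchanging $X$ with $Y$ and $X'$ with $Y'$, each of the six permutations in $\operatorname{Sym}$ produces blocks of one of the forms $\langle x_i,x_j'\rangle\langle y_i,y_j'\rangle I$ and $\langle x_i,x_j'\rangle y_j'y_i^\top$. The corresponding matrices are $W_1\otimes I$ and $W_2$, where

$$W_1=[\Gamma_1y_1'\ \cdots\ \Gamma_ry_r'],\qquad W_2=[\Gamma_1\otimes y_1'\ \cdots\ \Gamma_r\otimes y_r'].$$

Condition on $X,Y,X'$, and put $V=\frac1n\|\sum_jB_j\|+\max_j\|B_j\|$. Since $W_2W_2^\top=\sum_jB_j\otimes y_j'y_j'^\top$, Lemma 5 gives $\mathbb E_{Y'}\|W_2\|^2\lesssim V$.

The columns of $W_1$ are independent centered Gaussian vectors with covariances $B_j/n$, and $\operatorname{rank}B_j\le n$. Thus

$$\|\mathbb E_{Y'}W_1W_1^\top\|\le V,\qquad\|\mathbb E_{Y'}W_1^\top W_1\|=\max_j\frac{\operatorname{tr}B_j}n\le V,\qquad\|\operatorname{Cov}(W_1)\|\le\frac Vn.$$

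Lemma 6 gives $\mathbb E_{Y'}\|W_1\|\lesssim\sqrt V$.

It remains to bound $\mathbb EV$. Apply Lemma 5 to $KK^\top=\sum_ix_ix_i^\top\otimes y_iy_i^\top$, conditionally on $X$. With (12), this gives $\mathbb E\|K\|^2\lesssim1$. Since $\sum_jB_j=K^\top(X'X'^\top\otimes I)K$, we get $\frac1n\mathbb E\|\sum_jB_j\|\lesssim\alpha$.

Next, (11) and a union bound over $j\le r\le n^2$ give

$$\mathbb E_Y\max_j\|B_j\|\lesssim\frac1n\max_j\|\Omega_j\|_F^2+\max_j\|\Omega_j\|^2.$$

As $\|\Omega_j\|_F\le\|X\|\|x_j'\|$, the right side has expectation $O(\alpha)$ by (12). Hence $\mathbb EV\lesssim\alpha$.

**Putting together.** By (15), $\mathbb E\|\Delta\|\le C\sqrt{c_0}$. Choose $c_0$ so that $\mathbb P(\|\Delta\|>1/20)\le1/4$. We also have $\max_i|\|x_i\|-1|\to0$ in probability, and

$$J_{\widehat U}(G)=J_X\big(G\operatorname{diag}(\|x_i\|^{-2})\big).$$

For large $n$, (14) now shows that $\sigma^2\ge9(\frac13-\frac1{20})-o(1)>\frac94$ with probability greater than $\frac12$. So the median of $\sigma$ is at least $\frac32$.

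Finally, for matrices with unit columns, (4) gives

$$\|J_{\widehat U}-J_{\widehat V}\|\le3\|\widehat U\circledast\widehat U-\widehat V\circledast\widehat V\|_F\le6\|\widehat U-\widehat V\|_F.$$

Thus $\sigma$ is 6-Lipschitz on the product of spheres, and $\mathbb P(\sigma<1)\le Ce^{-cn}$. Adjusting $c$ and $n_0$ completes the proof. $\square$
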